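\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,cite,bm}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Impedance Control with a Heavy Payload and Loop Delay:\\
A Sharp Bound on the Desired Inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wrist force sensor that carries a heavy payload responds instantly to the
joint torques. The exact impedance control law given by Aghili for this
situation needs the difference between the desired and payload inertias to be
nonsingular, and an arbitrarily small loop delay can destabilize it. This paper
gives a controller for any positive definite desired inertia that tolerates a
sufficiently small delay $T$ and uses no accelerometer. For an exact rigid-body
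model, bounded Lipschitz forces and motions away from singularities, the
torques are bounded and the motion error is $O(T)$ for all time. Contact
equilibria are locally exponentially stable for every linear
mass--damper--spring environment with stiffness at most $(\theta/T)^2\bm M_t$,
provided that $\bm M_d>\mu(\theta)\bm M_t$. Here $\bm M_d$ is the desired
inertia, $\bm M_t$ is the total inertia, and $\mu$ is an explicit Bessel
integral increasing from $0$ to $1$. For undamped environments it is replaced
by $1-e^{-\theta}$. Both constants are sharp: linear time-invariant controllers
that stabilize these environments and approach the target as $T\to0$ exist only
if $\bm M_d\ge\mu(\theta)\bm M_t$, even if the acceleration and the contact
force are measured.
\end{abstract}

\section{Introduction}

The purpose of impedance control \cite{Hogan} is to make a manipulator react to
contact like a prescribed mass, damper and spring. A heavy payload complicates
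this task because the wrist sensor then reads the inertial force of the payload
together with the contact force. Aghili \cite[Theorem~1]{Aghili} showed that a
static law nevertheless produces the target impedance without acceleration
measurements, provided that the payload inertia $\bm M_p$ and the desired
inertia $\bm M_d$ satisfy
\begin{equation}\label{eq:old}
\det(\bm M_d-\bm M_p)\neq0 .
\end{equation}
The inner/outer loop scheme of the same paper needs \eqref{eq:old} as well as a
bound on the ratio of payload to manipulator inertia. More recently, Cruz Neto
{\em et al.} \cite{CruzNeto} characterized the linear admittance laws that
realize a target exactly on a single joint. These results assume that the loop
has no delay.

Once there is a delay, contact stability restricts the desired inertia, as is
also pointed out in \cite{Aghili}. Such restrictions have been worked out for
particular impedance and admittance laws \cite{Lawrence,Parthiban,Keemink}.
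Restrictions that do not depend on the law come from passivity, which is needed
for stability with all passive environments \cite{CH88} and which limits how
much inertia can be masked \cite{CH89,Newman}. Buerger and Hogan \cite{Buerger}
obtained better performance by admitting only a bounded set of environments and
searching numerically within a given controller structure. To our knowledge,
the least inertia attainable over all linear controllers, for a given delay and
a given bound on the contact stiffness, has not been determined.

This paper finds that inertia for mass--damper--spring environments and gives a
law for the nonlinear manipulator that comes arbitrarily close to it. Condition
\eqref{eq:old} is not needed, nor is a bound on the ratio of payload to
manipulator inertia. For general second-order targets the result concerns small
delays. For a pure inertia target and a constant-inertia plant it holds for
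every delay. The admissible stiffness grows as $T^{-2}$, whereas on a single
axis the static law tolerates at most $O(T^{-1})$ whenever it reduces the
inertia. We assume an exact model, as does \cite[Theorem~1]{Aghili}, and our
contact stability statement is local.

Several ingredients are borrowed. The reconstruction of the acceleration from
the wrist force is used off-line in \cite[Appendix~D]{Aghili}, and filtered
acceleration feedback is a known means of inertia compensation \cite{Aguirre}.
Converting real parameter uncertainty into interpolation by a conformal map is
the method of \cite{KT}. Our extremal problem is a continuation problem of
Krein's type, which we solve by means of a vibrating string \cite{DM}. The
string comes from the Bessel representation of fractional powers \cite{CS,KM}.

Section~\ref{sec:control} derives the law and states the main theorem, and
Section~\ref{sec:proof} proves it. Section~\ref{sec:case} compares the new law
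with the static one. The appendices contain the function-theoretic estimates.

\section{Impedance Control with Loop Delay}\label{sec:control}

Let the pose $\bm x$ range over an open set $\mathcal X\subset\mathbb R^n$ on
which the Jacobian $\bm J(\bm x)$ is invertible. Denote the joint torque by
$\bm\tau$, the wrist force by $\bm f_s$ and the external force by $\bm f$. As
in \cite{Aghili}, the manipulator and the payload obey
\begin{subequations}\label{eq:plant}
\begin{align}
\bm M_m(\bm x)\ddot{\bm x}+\bm h_m(\bm x,\dot{\bm x})&=\bm u+\bm f_s,
\qquad \bm u=\bm J^{-\top}\bm\tau,\label{eq:arm}\\
\bm M_p(\bm x)\ddot{\bm x}+\bm h_p(\bm x,\dot{\bm x})&=\bm f-\bm f_s .
\end{align}
\end{subequations}
All coefficients are smooth, $\bm M_m>0$ and $\bm M_p\ge0$. Matrix inequalities
refer to symmetric matrices and their quadratic forms. With
$\bm M_t=\bm M_m+\bm M_p$ and $\bm h_t=\bm h_m+\bm h_p$, the sum of the two
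equations is
\begin{equation}\label{eq:total}
\bm M_t\ddot{\bm x}+\bm h_t=\bm u+\bm f .
\end{equation}
The target impedance is
\begin{equation}\label{eq:target}
\bm M_d\ddot{\bm x}+\bm h_d=\bm f,\qquad
\bm h_d=\bm D_d(\dot{\bm x}-\dot{\bm x}_d)+\bm K_d(\bm x-\bm x_d)
-\bm M_d\ddot{\bm x}_d,
\end{equation}
with constant $\bm M_d,\bm D_d,\bm K_d>0$. We write
$\bm Z_d(s)=\bm M_ds^2+\bm D_ds+\bm K_d$ and call
$\bm\delta=\bm M_d\ddot{\bm x}+\bm h_d-\bm f$ the impedance error. A torque
command $\bm\tau_c$ takes effect after a delay $T$, so that
$\bm\tau(t)=\bm\tau_c(t-T)$.

The controller knows $\bm\tau(t)$ from its own past commands. It can therefore
compute
\begin{subequations}\label{eq:law}
\begin{equation}
\bm a=\bm M_m^{-1}\big(\bm J^{-\top}\bm\tau+\bm f_s-\bm h_m\big),
\end{equation}
which equals $\ddot{\bm x}$ by \eqref{eq:arm}. Let $Q_0$ and $Q_1$ be scalar,
stable, strictly proper, real rational filters with $Q_j(0)=1$. We take
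\begin{equation}
\bm a_j=Q_j(Ts)\,\bm a,\qquad
\bm\tau_c=\bm J^\top\big(\bm h_t-\bm h_d+\bm M_t\bm a_0-\bm M_d\bm a_1\big).
\end{equation}
\end{subequations}
For $T=0$ we have $\bm a_0=\bm a_1=\bm a$, and \eqref{eq:law} becomes the
algebraic equation $(\bm M_d-\bm M_p)\bm a=\bm f_s+\bm h_p-\bm h_d$. Under
\eqref{eq:old} its solution gives
\begin{equation}\label{eq:static}
\bm u=\bm h_m-\bm f_s+\bm M_m(\bm M_d-\bm M_p)^{-1}(\bm f_s+\bm h_p-\bm h_d),
\end{equation}
which is the law of \cite[Theorem~1]{Aghili}. For $T>0$ there is no algebraic
loop, and $\bm M_d-\bm M_p$ is never inverted.

To describe sustained contact, fix a pose $\bar{\bm x}$ and a constant
$\bm x_d$. Put $\bar{\bm f}=\bm K_d(\bar{\bm x}-\bm x_d)$ and
$\bar{\bm M}=\bm M_t(\bar{\bm x})$, and consider the environments
\begin{equation}\label{eq:env}
\begin{gathered}
\bm f=\bar{\bm f}-\bm M_e\ddot{\bm x}-\bm D_e\dot{\bm x}
-\bm K_e(\bm x-\bar{\bm x}),\\
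\bm M_e\ge0,\qquad \bm D_e\ge0,\qquad 0\le\bm K_e\le\Omega^2\bar{\bm M}.
\end{gathered}
\end{equation}
Only the stiffness is bounded. We denote this class by
$\mathcal E_{2/3}(\Omega)$ and its undamped subclass, $\bm D_e=\bm0$, by
$\mathcal E_{1/2}(\Omega)$. The subscripts are exponents that arise in the
proof.

The equilibrium torque is
$\bar{\bm\tau}=\bm J^\top(\bar{\bm x})(\bm h_t(\bar{\bm x},\bm0)-\bar{\bm f})$.
Let $\bm H_0$ and $\bm H_1$ be the derivatives of
$\bm h_t-\bm J^{-\top}\bar{\bm\tau}$ with respect to $\bm x$ and $\dot{\bm x}$
at the equilibrium. With tildes marking deviations and
$\tilde{\bm u}\triangleq\bm J^{-\top}(\bar{\bm x})\tilde{\bm\tau}$, the
linearization of \eqref{eq:total} is
\[
\bm Z_0(s)\tilde{\bm x}=\tilde{\bm u}+\tilde{\bm f},\qquad
\bm Z_0(s)=\bar{\bm M}s^2+\bm H_1s+\bm H_0 .
\]
By a {\em linear controller with delay $T$} we mean a law
$\tilde{\bm u}=e^{-sT}\bm C(s)\tilde{\bm y}$. Here $\tilde{\bm y}$ may contain
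the position, velocity, acceleration, wrist force, external force and torque.
The real transfer matrix $\bm C$ need not be rational, but it is analytic and
bounded on some right half-plane. The transfer matrices from $\tilde{\bm u}$
and $\tilde{\bm f}$ to $\tilde{\bm y}$ are proper. Hence the closed-loop
compliance, from $\tilde{\bm f}$ to $\tilde{\bm x}$, has the form
\begin{equation}\label{eq:causal}
\bm G(s)=\bm Z_0(s)^{-1}\big(\bm1+e^{-sT}\bm U(s)\big)
\end{equation}
with $\bm U$ bounded on some right half-plane. We say that the controller
{\em stabilizes} an environment if $\bm G(\bm1+\bm Z_e\bm G)^{-1}$ extends
analytically to $\re s>0$, where $\bm Z_e=\bm M_es^2+\bm D_es+\bm K_e$. This
requirement is weaker than exponential stability.

Finally, with $K_\alpha$ the modified Bessel function, define
\begin{equation}\label{eq:mu}
\mu_\alpha(\theta)=\frac{2\sin\pi\alpha}{\pi\alpha}
\int_0^{\theta/2}y\,K_\alpha(y)^2\,{\rm d}y .
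\end{equation}
Since $\int_0^\infty yK_\alpha^2\,{\rm d}y=\pi\alpha/(2\sin\pi\alpha)$, this
function increases from $0$ to $1$. In particular,
$\mu_{1/2}(\theta)=1-e^{-\theta}$.

\begin{theorem}\label{thm:main}
Let $\alpha\in\{1/2,2/3\}$ and $\theta>0$. Suppose that
\begin{equation}\label{eq:new}
\bm M_d>\mu_\alpha(\theta)\,\bm M_t(\bm x)
\end{equation}
on a compact set $\mathcal W\subset\mathcal X$. Then there are filters
$Q_0,Q_1$, independent of $T$, for which the law \eqref{eq:law} applied to
\eqref{eq:plant} has the following two properties.
\begin{itemize}
\item[(i)] Let $\bm f,\bm x_d,\dot{\bm x}_d,\ddot{\bm x}_d$ be bounded
Lipschitz functions of $t\ge0$. Let $\bm x^\star$ solve \eqref{eq:target} from
the initial state of the manipulator, and assume that it stays in a compact
subset of the interior of $\mathcal W$. Start the filters at rest, and hold
$\bm\tau$ at a fixed value for $t<T$. Then there are $C,c>0$ such that, for all
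sufficiently small $T$ and all $t\ge0$,
\begin{gather*}
\norm{\bm\delta}\le C\big(T+e^{-ct/T}\big),\qquad \norm{\bm\tau}\le C,\\
\norm{\bm x-\bm x^\star}+\norm{\dot{\bm x}-\dot{\bm x}^\star}\le CT .
\end{gather*}
\item[(ii)] Given $\bar{\bm x}\in\mathcal W$ and a constant $\bm x_d$, there is
$T_0>0$ such that the contact equilibrium is locally exponentially stable for
every $0<T<T_0$ and every environment in $\mathcal E_\alpha(\theta/T)$.
\end{itemize}
The constant in \eqref{eq:new} cannot be lowered. Without assuming
\eqref{eq:new}, the following holds at any $\bar{\bm x}\in\mathcal X$.
\begin{itemize}
\item[(iii)] Suppose that, along a sequence $T\to0$, there are linear
controllers with delay $T$ that stabilize all of $\mathcal E_\alpha(\theta/T)$
and whose compliances satisfy $\bm G_T(\sigma)\to\bm Z_d(\sigma)^{-1}$ for each
real $\sigma>0$. Then $\bm M_d\ge\mu_\alpha(\theta)\bm M_t(\bar{\bm x})$.
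\end{itemize}
\end{theorem}

Every $\bm M_d>0$ satisfies \eqref{eq:new} for small $\theta$, whether or not
\eqref{eq:old} holds. If the least eigenvalue $\lambda_{\min}$ of
$\bar{\bm M}^{-1}\bm M_d$ is below one, then the stiffness bound
$(\theta/T)^2\bar{\bm M}$ is attainable for
$\theta<\mu_\alpha^{-1}(\lambda_{\min})$. It is out of reach of linear
controllers for $\theta>\mu_\alpha^{-1}(\lambda_{\min})$.

\begin{remark}
The order $T$ of the impedance error is unavoidable where
$\bm M_d\ne\bm M_t$. Let two forces agree until $t_0$ and differ by
$(t-t_0)\bm f_1$ on $[t_0,t_0+T]$. Any causal controller applies the same torque
in both cases until $t_0+T$. If torques and states stay in fixed compact sets,
the two states then differ by $O(T^2)$. By \eqref{eq:total}, the two errors
differ by $T(\bm M_d\bm M_t^{-1}-\bm1)\bm f_1+O(T^2)$.
\end{remark}

\section{Convergence, Contact Stability and Sharpness}\label{sec:proof}

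We use the scaled frequency $p=sT$ and the abbreviations
\[
\mu=\mu_\alpha(\theta),\qquad \eta=\alpha\theta^{2\alpha-2},\qquad
\gamma=\sqrt{p^2+\theta^2},\qquad
F_\circ(p)=\frac{\gamma^{2\alpha}-\theta^{2\alpha}}{p}.
\]
Powers are principal, and $\gamma$ is extended from $\re p>0$ to the imaginary
axis by continuity. Let $\mathcal P$ be the set of triples $(m,d,k)$ with
$m,d\ge0$ and $0\le k\le\theta^2$, where $d=0$ if $\alpha=1/2$. The letter $C$
denotes constants independent of $T$ and $t$.

\subsection{Filter Design}

Consider a rod with unit wave speed and density
\begin{equation}\label{eq:rho}
\rho(y)=\frac{2\sin\pi\alpha}{\pi}\,\theta^{2\alpha}\,yK_\alpha(\theta y)^2,
\qquad\text{so that}\qquad \int_0^{1/2}\rho\,{\rm d}y=\eta\mu .
\end{equation}
The idea is that $F_\circ$ is the impedance of the infinite rod, and that a
change made beyond $y=1/2$ is felt at $y=0$ only after one unit of scaled time.
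A delayed controller can thus replace the far part of the rod, but it cannot
remove the mass of the near part.

For $0<b\le\infty$, let $\psi$ solve
\begin{equation}\label{eq:rod}
(\rho\psi')'=p^2\rho\psi,\qquad \psi(\tfrac12)=1,\qquad
\psi'(\tfrac12)=-\frac{p^2}{p+b},
\end{equation}
where $1/(p+b)$ means zero if $b=\infty$. Both $\rho$ and $1/\rho$ are
integrable on $(0,1/2)$, so the equation is regular at $y=0$. Set
\[
A_b(p)=\psi(0),\qquad B_b(p)=-(\rho\psi')(0)/p,\qquad F_b=B_b/A_b,
\]
and write $\mathcal S(F)=(1-F)/(1+F)$. The next lemma is proved in the
appendices.

\begin{lemma}\label{lem:rod}
\begin{itemize}
\item[(a)] As $p\to0$,
$F_b(p)=p\big(\eta\mu+\rho(\tfrac12)/(p+b)\big)+O(p^3)$.
\item[(b)] If $b<\infty$, then $F_b$ is analytic on $\re p\ge0$ and has
positive real part there except at $p=0$. As $|p|\to\infty$ in this half-plane,
\[
\Phi_b(p)\triangleq\theta^{2\alpha}+pF_b(p)
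=\gamma^{2\alpha}\big(1+O(|p|^{-1}e^{-\re p})\big).
\]
\item[(c)] Let $S$ be analytic on $\re p>0$ and real for $p>0$, with $|S|\le1$.
If $S-\mathcal S(F_\circ)=O(e^{-\re p})$ on some right half-plane, then
$S(p)\le\mathcal S(F_\infty(p))$ for all $p>0$.
\end{itemize}
\end{lemma}

In a direction where the ratio of desired to total inertia is $\lambda$, the
inertial terms of the closed loop give the scaled dynamic stiffness
\begin{equation}\label{eq:z}
z_\lambda(p)=p^2\big(1-e^{-p}Q_0(p)+\lambda e^{-p}Q_1(p)\big).
\end{equation}

\begin{lemma}\label{lem:filter}
Let $\mu<\lambda_-<\lambda_+$. There are filters $Q_0,Q_1$ as in
\eqref{eq:law}, with all poles at $-1$, and constants $r,c_0>0$ such that, for
$\lambda\in[\lambda_-,\lambda_+]$, $(m,d,k)\in\mathcal P$ and $\re p\ge0$,
\begin{subequations}\label{eq:F}
\begin{align}
\re\big(z_\lambda(p)/p\big)&\ge c_0|p|^2 &&\text{if } 0<|p|\le r,
\label{eq:F1}\\
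|z_\lambda(p)+mp^2+dp+k|&\ge c_0|p|^2 &&\text{if } |p|\ge r .\label{eq:F2}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
We first construct filters that need not be rational. By
Lemma~\ref{lem:rod}(a),
\[
\Phi_b=\theta^{2\alpha}+\eta(l_bp^2-\beta_bp^3)+O(p^4),\qquad
l_b=\mu+\frac{\rho(\frac12)}{\eta b},\qquad
\beta_b=\frac{\rho(\frac12)}{\eta b^2}.
\]
Choose finite $b_1,b_2$ with $l_{b_1}=\lambda_-$ and
$l_{b_2}=\lambda_-+(\lambda_+-\lambda_-)/\alpha$. With
$\vartheta=(\lambda-\lambda_-)/(\lambda_+-\lambda_-)\in[0,1]$, define
\begin{equation}\label{eq:design}
z_\lambda=\Phi_{b_1}^{1/\alpha-1}
\big((1-\vartheta)\Phi_{b_1}+\vartheta\Phi_{b_2}\big)-\theta^2 .
\end{equation}
For $\re p\ge0$, $p\ne0$, we have $\re(\Phi_b/p)>0$. Hence $\Phi_{b_1}$ and the
convex combination in \eqref{eq:design} avoid $(-\infty,0]$. It follows that
$z_\lambda$ is analytic and $z_\lambda+\theta^2\ne0$ on $\re p\ge0$. Expanding
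at zero, and using Lemma~\ref{lem:rod}(b) at infinity, we get
\begin{equation}\label{eq:exp}
z_\lambda=\lambda p^2-\beta p^3+O(p^4),\qquad
z_\lambda/p^2=1+O(|p|^{-1}e^{-\re p}),
\end{equation}
respectively, where
$\beta=(1-\alpha\vartheta)\beta_{b_1}+\alpha\vartheta\beta_{b_2}>0$. Since
$z_\lambda$ is affine in $\lambda$, it has the form \eqref{eq:z} with $Q_j$
analytic on $\re p\ge0$, $Q_j(0)=1$ and $Q_j=O(1/|p|)$. The first expansion
gives
\[
\re(z_\lambda/p)=\beta|p|^2+(\lambda-2\beta\re p)\re p+O(|p|^3),
\]
which proves \eqref{eq:F1}.

Now put $D(p)=z_\lambda+mp^2+dp+k$. By \eqref{eq:F1}, $D\ne0$ for $0<|p|\le r$.
By \eqref{eq:exp}, there is $R>r$, independent of the parameters, such that
$\re(D/p^2)\ge1/2$ for $|p|\ge R$. At $p=i\omega$ with $\omega>0$, both
$\Phi_{b_1}$ and the convex combination have arguments in $(0,\pi)$. Thus
$z_\lambda+\theta^2$ is nonzero and has an argument in $(0,\pi/\alpha)$. A zero
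of $D$ at this point would require
\[
z_\lambda(i\omega)+\theta^2=(\theta^2-k+m\omega^2)-id\omega .
\]
The right side lies in $[0,\infty)$ if $\alpha=1/2$ and in the closed fourth
quadrant if $\alpha=2/3$, so this is impossible. Negative $\omega$ follows by
conjugation.

Therefore $D$ has no zero on the boundary of the half-annulus $r\le|p|\le R$,
$\re p\ge0$. By the argument principle, the number of zeros inside is constant
on the connected set $\mathcal P$. It is zero at $(m,d,k)=(0,0,\theta^2)$, and
hence everywhere. On the half-annulus, $|m+d/p|\ge\max(m,d/R)$ gives
\eqref{eq:F2} when $m+d$ is large, and compactness gives it otherwise.

It remains to make the filters rational. The functions $R_j=((p+1)Q_j-1)/p$ are
analytic on $\re p\ge0$ and vanish at infinity. In the variable $(1-p)/(1+p)$
they belong to the disc algebra. They can therefore be approximated uniformly,
within any $\epsilon>0$, by real polynomials $\hat R_j$ in $1/(p+1)$ without
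constant term. Replace $Q_j$ by $(1+p\hat R_j)/(p+1)$. This changes $z_\lambda$
by at most $(1+\lambda_+)\epsilon\min(|p|^2,|p|^3)$, so for small $\epsilon$
both inequalities \eqref{eq:F} survive with $c_0$ halved.
\end{proof}

For parts (i) and (ii), we use these filters with an interval
$[\lambda_-,\lambda_+]\subset(\mu,\infty)$ that contains the eigenvalues of
$\bm M_t(\bm x)^{-1}\bm M_d$ for all $\bm x\in\mathcal W$. Such an interval
exists by \eqref{eq:new} and compactness.

\subsection{Convergence to the Target Impedance}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The velocity $\dot{\bm x}^\star$ is bounded because \eqref{eq:target} is
exponentially stable. Fix $\epsilon_0>0$ such that the closed
$\epsilon_0$-neighborhood of the path $\bm x^\star$ lies in $\mathcal W$. We
work on the maximal interval on which the solution exists and
$\norm{\bm x-\bm x^\star}+\norm{\dot{\bm x}-\dot{\bm x}^\star}<\epsilon_0$.
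There $\bm M_t(\bm x(t))$ and $\bm J(\bm x(t))$ are Lipschitz in $t$, uniformly
in $T$.

Let $\kappa_j$ be the impulse response of $e^{-sT}Q_j(sT)$. Then
$\int\kappa_j=1$ and $|\kappa_j(t)|\le CT^{-1}e^{-2ct/T}$ for any fixed
$0<c<1/2$. For a locally bounded signal $\bm w$, extended by zero to $t<0$,
define
\begin{gather*}
(\mathcal L\bm w)(t)=\bm M_t(\bm x(t))(\bm w-\kappa_0*\bm w)(t)
+\bm M_d(\kappa_1*\bm w)(t),\\
\norm{\bm w}_t=\sup_{t'\le t}e^{-c(t-t')/T}\norm{\bm w(t')}.
\end{gather*}
We claim that, for small $c$ and $T$,
\begin{equation}\label{eq:inverse}
\norm{\bm w}_t\le C\norm{\mathcal L\bm w}_t .
\end{equation}

If the pose is frozen at a point of $\mathcal W$, then $\mathcal L$ is a
convolution. A constant congruence makes its symbol diagonal, with entries
$z_\lambda(p)/p^2$. These entries equal $\lambda$ at zero, tend to one at
infinity, and have no zeros in $\re p\ge0$ by \eqref{eq:F}. By compactness they
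have none in $\re p\ge-2c$ if $c$ is small. The Paley--Wiener theorem
\cite[Ch.~2]{GLS} states that the identity plus an integrable causal
convolution has an inverse of the same form if its symbol is nonsingular on the
closed right half-plane. Apply it after shifting $p$ by $2c$. The frozen inverse
is then $\bm M_t^{-1}$ plus a convolution with a kernel $\bm n$ satisfying
$\int_0^\infty e^{2ct/T}\norm{\bm n(t)}{\rm d}t\le C$. The bound is uniform on
the compact set $\mathcal W$, because inversion is continuous in a Banach
algebra.

Given $t$, freeze the pose at $\bm x(t)$. At a time $t'\le t$, the frozen
operator applied to $\bm w$ differs from $\mathcal L\bm w$ by at most
$C(t-t')e^{c(t-t')/T}\norm{\bm w}_t$. Applying the frozen inverse gives
\[
\norm{\bm w(t)}\le C\norm{\mathcal L\bm w}_t+CT\norm{\bm w}_t .
\]
Since $e^{-c(t-t')/T}\norm{\cdot}_{t'}\le\norm{\cdot}_t$, the left side may be
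replaced by $\norm{\bm w}_t$. This proves \eqref{eq:inverse} for small $T$.

Now substitute \eqref{eq:law} into \eqref{eq:total}, noting that
$\bm a_j(t-T)=(\kappa_j*\bm a)(t)$. We obtain
\[
\mathcal L\bm a=\bm f-\bm h_d+\bm r .
\]
For $t<T$ the remainder satisfies $\norm{\bm r(t)}\le C$. For $t\ge T$ it comes
from the increments of $\bm J$, $\bm M_t$, $\bm h_t$ and $\bm h_d$ over
$[t-T,t]$, so that $\norm{\bm r(t)}\le CT(1+\norm{\bm a}_t)$. By
\eqref{eq:inverse}, $\norm{\bm a}_t\le C+CT\norm{\bm a}_t$. Thus $\bm a$, the
filter outputs and $\bm\tau$ are bounded uniformly in small $T$, and
$\norm{\bm r}_t\le C(T+e^{-ct/T})$.

It follows that $\bm a^\circ=\bm M_d^{-1}(\bm f-\bm h_d)$ is bounded and
Lipschitz for $t\ge0$, uniformly in $T$. Hence
$\bm a^\circ-\kappa_j*\bm a^\circ=O(T+e^{-ct/T})$ and
\[
\mathcal L\bm a^\circ=\bm f-\bm h_d+O(T+e^{-ct/T}).
\]
Applying \eqref{eq:inverse} to $\bm a-\bm a^\circ=\bm M_d^{-1}\bm\delta$ gives
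the bound on $\bm\delta$. Finally, $\bm e=\bm x-\bm x^\star$ solves
$\bm M_d\ddot{\bm e}+\bm D_d\dot{\bm e}+\bm K_d\bm e=\bm\delta$ from rest. The
impulse response decays exponentially and
$\int_0^\infty e^{-ct/T}{\rm d}t=T/c$, so
$\norm{\bm e}+\norm{\dot{\bm e}}\le CT$. When $CT<\epsilon_0$, the maximal
interval is therefore $[0,\infty)$.
\end{proof}

\subsection{Contact Stability}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The filters are strictly proper. Hence \eqref{eq:total}, \eqref{eq:law} and
\eqref{eq:env} form a smooth retarded delay equation for $\bm x$, $\dot{\bm x}$
and the filter states. Its equilibrium is locally exponentially stable if the
linearization has no characteristic root in $\re s\ge0$ \cite{HVL}. Because the
filters are stable, such a root would make $\bm Z_T(s)+\bm Z_e(s)$ singular,
where
\begin{align*}
\bm Z_T(s)={}&s^2\big[\bar{\bm M}(1-e^{-p}Q_0(p))+\bm M_de^{-p}Q_1(p)\big]\\
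&+e^{-p}(\bm D_ds+\bm K_d)+(1-e^{-p})(\bm H_1s+\bm H_0).
\end{align*}
Take a null vector $\bm\xi$ with $\bm\xi^*\bar{\bm M}\bm\xi=1$. The equation
$T^2\bm\xi^*(\bm Z_T+\bm Z_e)\bm\xi=0$ reads
\begin{equation}\label{eq:scalar}
z_\lambda(p)+mp^2+dp+k+Td_1p+T^2k_1+\varepsilon=0 .
\end{equation}
Here $\lambda=\bm\xi^*\bm M_d\bm\xi\in[\lambda_-,\lambda_+]$ and
\[
(m,d,k)=(\bm\xi^*\bm M_e\bm\xi,\;T\bm\xi^*\bm D_e\bm\xi,\;
T^2\bm\xi^*\bm K_e\bm\xi)\in\mathcal P .
\]
The numbers $d_1=\bm\xi^*\bm D_d\bm\xi$ and $k_1=\bm\xi^*\bm K_d\bm\xi$ lie in
an interval $[c_1,C]$ with $c_1>0$, and
$|\varepsilon|\le C\min(1,|p|)(T|p|+T^2)$. None of these constants depends on
the environment.

At $p=0$ the left side of \eqref{eq:scalar} is $k+T^2k_1>0$. For $0<|p|\le r$,
divide it by $p$. By \eqref{eq:F1}, the real part is then at least
\[
c_0|p|^2+c_1T-C(T|p|+T^2)\ \ge\ c_1T-\Big(C+\frac{C^2}{4c_0}\Big)T^2 .
\]
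For $|p|\ge r$, its modulus is at least $c_0|p|^2-CT|p|$ by \eqref{eq:F2}. Both
bounds are positive for small $T$, which contradicts \eqref{eq:scalar}.
\end{proof}

The linearization of \eqref{eq:law} is a linear controller with delay $T$, and
its compliance $\bm Z_T^{-1}$ tends to $\bm Z_d^{-1}$ on the positive axis. It
therefore belongs to the class considered in part (iii).

\subsection{Lower Bound on the Desired Inertia}

A function $F$ is {\em positive real} if it is analytic with $\re F\ge0$ on
$\re p>0$ and is real for $p>0$. By the Herglotz theorem, these are exactly the
functions
\begin{equation}\label{eq:herglotz}
F(p)=a_\infty p+\int_{[0,\infty)}\frac{p\,{\rm d}\nu(\omega)}{p^2+\omega^2},
\end{equation}
where $a_\infty\ge0$ and $\nu$ is a positive measure with
$\int(1+\omega^2)^{-1}{\rm d}\nu<\infty$. In particular, $F(p)/p$ is
nonincreasing for $p>0$, and $\nu(\{0\})=\lim_{p\downarrow0}pF(p)$.

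\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
{\em Step 1: stability yields a positive real function.} Fix a real vector
$\bm\xi$ with $\bm\xi^\top\bar{\bm M}^{-1}\bm\xi=1$, and put
$g_T(p)=T^{-2}\bm\xi^\top\bm G_T(p/T)\bm\xi$. Since
$\bm\xi\bm\xi^\top\le\bar{\bm M}$, the environment
$\bm Z_e=T^{-2}(mp^2+dp+k)\bm\xi\bm\xi^\top$ is admissible for every
$(m,d,k)\in\mathcal P$. Hence $g_T$ and $g_T/(1+(mp^2+dp+k)g_T)$ are analytic on
$\re p>0$, and so
\begin{equation}\label{eq:omit}
1+(mp^2+dp+k)\,g_T(p)\ne0\qquad(\re p>0).
\end{equation}
Taking $d=k=0$ shows that $p^2g_T$ omits $(-\infty,0)$. By \eqref{eq:causal} it
tends to one as $p\to+\infty$. The open mapping theorem now shows that it has no
zeros. Thus $1/g_T$ is analytic, and it is positive for $p>0$.

Let $N=(1/g_T+\theta^2)/p^2$. Taking $k=\theta^2$ in \eqref{eq:omit} gives
$N\ne-m-d/p$. In particular $N$ omits $(-\infty,0]$, and we may define
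\begin{equation}\label{eq:FT}
F_T=p^{2\alpha-1}N^\alpha-\theta^{2\alpha}/p .
\end{equation}
We claim that $p^{2\alpha-1}N^\alpha$ is positive real. For $\alpha=1/2$ this is
immediate. For $\alpha=2/3$, let $\varphi=\arg p\in(0,\pi/2)$. The omitted
values fill the sector of arguments $[\pi-\varphi,\pi]$, so
$-\pi<\arg N<\pi-\varphi$. Therefore the harmonic function
$\chi=\frac13\varphi+\frac23\arg N$, which is an argument of $p^{1/3}N^{2/3}$,
satisfies
\[
|\chi|<\tfrac23\pi-\tfrac13\varphi .
\]
It is bounded and vanishes on the positive real axis, and the bound tends to
$\pi/2$ at the imaginary axis. The maximum principle for bounded harmonic
functions gives $|\chi|\le\pi/2$ in the first quadrant. Conjugation completes
the proof of the claim.

For $p>0$ we have $p^{2\alpha}N^\alpha>\theta^{2\alpha}$. The measure of
$p^{2\alpha-1}N^\alpha$ in \eqref{eq:herglotz} thus has mass at least
$\theta^{2\alpha}$ at zero. Consequently $F_T$ is positive real, and
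$S_T=\mathcal S(F_T)$ satisfies $|S_T|\le1$.

{\em Step 2: the delay fixes the behavior at infinity.} Define $g_T^0$, $F_T^0$
and $S_T^0$ by the same formulas, with $\bm Z_0^{-1}$ in place of $\bm G_T$.
Then $p^2g_T^0=1+O(T)$ uniformly for $|p|\ge1$. We can therefore fix
$\sigma_0\ge1$ so that, for all small $T$,
\[
|F_T^0-p^{2\alpha-1}|\le\tfrac12|p|^{2\alpha-1}\qquad(\re p\ge\sigma_0).
\]
Since $|\arg p^{2\alpha-1}|\le\pi/6$, on this half-plane we have
$\re F_T^0>0$, $|S_T^0|\le1$ and $|1+F_T^0|\ge\frac12|p|^{2\alpha-1}$. Moreover,
$S_T^0\to\mathcal S(F_\circ)$ there as $T\to0$.

For each fixed $T$, \eqref{eq:causal} gives $p^2(g_T-g_T^0)=O(e^{-\re p})$ when
$\re p$ is large. Hence $F_T-F_T^0=O(|p|^{2\alpha-1}e^{-\re p})$ and
\[
S_T-S_T^0=\frac{2(F_T^0-F_T)}{(1+F_T)(1+F_T^0)}=O(e^{-\re p}).
\]
The constants here may depend on $T$. However, $e^p(S_T-S_T^0)$ is now known to
be bounded on $\re p\ge\sigma_0$, and the maximum principle bounds it by
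$2e^{\sigma_0}$ for every small $T$. By Montel's theorem, a subsequence of $S_T$
converges on $\re p>0$, and the limit satisfies the hypotheses of
Lemma~\ref{lem:rod}(c). Since $\mathcal S$ is decreasing on $[0,\infty)$, along
this subsequence
\begin{equation}\label{eq:liminf}
\liminf F_T(p)\ge F_\infty(p)\qquad(p>0).
\end{equation}

{\em Step 3: passage to the target.} Fix $\sigma,p>0$. For $T\sigma<p$,
monotonicity gives $F_T(T\sigma)/(T\sigma)\ge F_T(p)/p$. By \eqref{eq:FT},
\[
\frac{F_T(T\sigma)}{T\sigma}
=\frac{\big(\theta^2+T^2/(\bm\xi^\top\bm G_T(\sigma)\bm\xi)\big)^\alpha
-\theta^{2\alpha}}{T^2\sigma^2}
\ \longrightarrow\
\frac{\eta}{\sigma^2\,\bm\xi^\top\bm Z_d(\sigma)^{-1}\bm\xi}.
\]
By \eqref{eq:liminf}, this limit is at least $F_\infty(p)/p$, which tends to
$\eta\mu$ as $p\downarrow0$. Letting $\sigma\to\infty$ gives
$\mu\,\bm\xi^\top\bm M_d^{-1}\bm\xi\le1$. As $\bm\xi$ was arbitrary,
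$\mu\bm M_d^{-1}\le\bar{\bm M}^{-1}$, that is, $\bm M_d\ge\mu\bar{\bm M}$.
\end{proof}

When the target is a free mass and the inertia is constant, the delay need not
be small.

\begin{corollary}\label{cor:mass}
Let $\bm M_t$ and $\bm J$ be constant, let $\bm h_t=\bm h_d=\bm0$ and
$\bar{\bm f}=\bm0$, and let $T,\Omega>0$. Consider linear controllers with delay
$T$ that stabilize all of $\mathcal E_\alpha(\Omega)$ and satisfy
$\sigma^2\bm G(\sigma)\to\bm M_d^{-1}$ as $\sigma\downarrow0$. Such a controller
exists if $\bm M_d>\mu_\alpha(\Omega T)\bm M_t$, and only if
$\bm M_d\ge\mu_\alpha(\Omega T)\bm M_t$.
\end{corollary}

\begin{proof}
Put $\theta=\Omega T$. For existence use \eqref{eq:law}. The last three terms on
the left of \eqref{eq:scalar} vanish, so \eqref{eq:F} excludes all nonzero roots
in $\re s\ge0$. Also $\bm Z_T(s)/s^2\to\bm M_d$ as $s\to0$. For necessity, note
that now $F_T^0=F_\circ$. Lemma~\ref{lem:rod}(c) therefore applies to $S_T$
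itself and gives $F_T(p)\ge F_\infty(p)$. Dividing by $p$ and letting
$p\downarrow0$ yields $\eta/(\bm\xi^\top\bm M_d^{-1}\bm\xi)\ge\eta\mu$.
\end{proof}

\section{Case Study}\label{sec:case}

Consider one axis with constant masses $m_m$ and $m_p$, total mass $m_t$, and
$h_m=h_p=0$. The target is $(m_d,d_d,k_d)$ with $m_d<m_t$, and the environment
is a spring $k_e$. For $m_d\ne m_p$, put $\varrho=m_m/(m_d-m_p)$. If the static
law \eqref{eq:static} is applied with delay $T$, the characteristic equation is
\begin{equation}\label{eq:neutral}
m_ts^2+k_e+e^{-sT}\big[(\varrho-1)(m_ps^2+k_e)+\varrho(d_ds+k_d)\big]=0 .
\end{equation}
For $m_p>0$ this equation is of neutral type. It has a chain of roots whose real
parts tend to $T^{-1}\ln(|\varrho-1|m_p/m_t)$; see \cite{HVL}. That limit is
positive precisely when
\begin{equation}\label{eq:harmonic}
m_d<\frac{2m_pm_t}{m_p+m_t}.
\end{equation}
In this range, which includes all $m_d<m_p$, the static law is unstable for
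every $T>0$, even in free space.

For $m_p<m_d<m_t$, put $k_e=k_0/T$ and $s=\zeta/\sqrt T$. After multiplication
by $Te^{sT}$, equation \eqref{eq:neutral} becomes
\[
\varrho(m_d\zeta^2+k_0)+\sqrt T\,\zeta(\varrho d_d+m_t\zeta^2+k_0)+O(T)=0 .
\]
The implicit function theorem gives a root
\[
\zeta=i\sqrt{k_0/m_d}
+\sqrt T\,\frac{k_0(m_t/m_d-1)-\varrho d_d}{2\varrho m_d}+O(T).
\]
This root is unstable for small $T$ if $k_0>\varrho d_dm_d/(m_t-m_d)$. Thus any
interval $[0,k_e]$ of stiffnesses tolerated by the static law has
$k_e=O(T^{-1})$. By Theorem~\ref{thm:main}, the law \eqref{eq:law} tolerates
$k_e=m_t\theta^2/T^2$ for any $\theta<\mu_\alpha^{-1}(m_d/m_t)$ and small $T$.

For illustration, take the payload $m_p=16$~kg of \cite{Aghili}, and for $m_m$
the $z$-axis diagonal entry, $38.89$~kg, of the manipulator inertia reported
there. Then \eqref{eq:harmonic} reads approximately $m_d<24.8$~kg. For the
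target $m_d=m_p$, which \eqref{eq:old} excludes, the critical values are
$\theta\approx0.192$ for $\alpha=2/3$ and $\theta\approx0.345$ for
$\alpha=1/2$. For a pure mass target and $T=1$~ms, Corollary~\ref{cor:mass} puts
the stiffness limits at about $2.0\times10^6$~N/m and $6.5\times10^6$~N/m. These
figures are computed from the rigid model and are not measurements.

\section{Conclusions}

For a manipulator with a heavy payload and a small loop delay, any positive
definite second-order target can be established with bounded torque and with an
impedance error of the optimal order $T$ after a short transient. The desired
inertia need not differ from that of the payload. What limits it is the total
inertia together with the product of the delay and the contact frequency,
through the bound $\bm M_d>\mu_\alpha(\Omega T)\bm M_t$. No linear
time-invariant controller improves this constant. As $\Omega T\to\infty$, the
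bound tends to $\bm M_d\ge\bm M_t$, in agreement with the passivity limits on
inertia reduction.

The analysis assumes an exact rigid-body model and covers sustained contact, not
impacts. The lower bound does not address time-varying or adaptive controllers.
We have not decided the case of equality, nor bounded the order of the filters
needed near the threshold.

\appendix
\section*{Appendix A: Impedance of the Rod}

We prove Lemma~\ref{lem:rod}(a) and (b). The solution of \eqref{eq:rod} is
analytic in $p\ne-b$, and $\psi=1+O(p^2)$ uniformly in $y$ as $p\to0$.
Integrating the equation gives
\[
B_b=p\Big(\int_0^{1/2}\rho\psi\,{\rm d}y+\frac{\rho(\frac12)}{p+b}\Big),
\]
and (a) follows from \eqref{eq:rho}. Multiplying by $\bar\psi$ before
integrating gives
\begin{equation}\label{eq:energy}
B_b\bar A_b=\frac1p\int_0^{1/2}\rho|\psi'|^2{\rm d}y
+p\int_0^{1/2}\rho|\psi|^2{\rm d}y+\frac{\rho(\frac12)\,p}{p+b}.
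\end{equation}
For $b<\infty$, $\re p\ge0$ and $p\ne0$, the right side has positive real part.
Since also $A_b(0)=1$, the first assertion of (b) follows.

For the behavior at infinity, put
\[
w(y)=\frac{2^{2\alpha-1}\Gamma(\alpha)}{\Gamma(1-\alpha)}\,y^{1-2\alpha},
\qquad
v(y)=\frac{2^{1-\alpha}}{\Gamma(\alpha)}(\gamma y)^\alpha K_\alpha(\gamma y),
\]
and $j(y)=c_\alpha\gamma^{-\alpha}y^\alpha I_\alpha(\gamma y)$. Both $v$ and $j$
solve $(w\phi')'=\gamma^2w\phi$. For a suitable constant $c_\alpha>0$, the
small-argument expansions \cite[Ch.~10]{NIST} give
\[
v(0)=1,\qquad (wv')(0)=-\gamma^{2\alpha},\qquad j(0)=0,\qquad (wj')(0)=1 .
\]
Hence $w(vj'-v'j)\equiv1$. Let $v_0$ be $v$ at $p=0$. Then $\rho=wv_0^2$, so
$\phi=v_0\psi$ solves the same equation as $v$ and $j$, with $\phi(0)=A_b$ and
$(w\phi')(0)=-\theta^{2\alpha}A_b-pB_b$. Evaluating the Wronskians of $\phi$ with
$j$ and with $v$ at both ends gives
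\begin{equation}\label{eq:wronski}
A_b=wv_0(j'+\Lambda j),\qquad p(B_b-F_\circ A_b)=wv_0(v'+\Lambda v),
\end{equation}
where $\Lambda=-v_0'/v_0+p^2/(p+b)$. Here and below, functions of $y$ are
evaluated at $y=1/2$.

As $|p|\to\infty$ in $\re p\ge0$, we have $\gamma=p+O(1/|p|)$ and
$\re\gamma\ge0$. The large-argument expansions \cite[\S10.40]{NIST} give
\begin{equation}\label{eq:bessel}
\begin{aligned}
v&=O(|p|^{\alpha-1/2}e^{-\re p/2}), & v'/v&=-p+O(1),\\
j&=O(|p|^{-\alpha-1/2}e^{\re p/2}), & j'&=O(|p|^{1/2-\alpha}e^{\re p/2}).
\end{aligned}
\end{equation}
If $b<\infty$, then $\Lambda=p+O(1)$, so $\Lambda_1=\Lambda+v'/v$ is bounded.
The first equation of \eqref{eq:wronski} gives
$vA_b=v_0(1+\Lambda_1wvj)=v_0(1+O(1/|p|))$. The second then gives
\[
\Phi_b-\gamma^{2\alpha}=p(F_b-F_\circ)
=\frac{w\Lambda_1v^2}{1+O(1/|p|)}=O(|p|^{2\alpha-1}e^{-\re p}),
\]
which completes (b).

\section*{Appendix B: Extremal Property of the Free Rod}

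We prove Lemma~\ref{lem:rod}(c). Write $A=A_\infty$, $B=B_\infty$ and $E=A+B$.
These are real entire functions, with $A$ even and $B$ odd. Hence $A-B=\bar E$
on the imaginary axis. Now $\Lambda$ is constant and
$F_\circ\sim p^{2\alpha-1}$. Since $\alpha\ge1/2$, \eqref{eq:wronski} and
\eqref{eq:bessel} give, for large $|p|$ in $\re p\ge0$,
\begin{equation}\label{eq:AB}
\begin{aligned}
|A|+|B|&=O(|p|^{\alpha-1/2}e^{\re p/2}),\\
B-F_\circ A&=O(|p|^{\alpha-1/2}e^{-\re p/2}).
\end{aligned}
\end{equation}
Consider the function
\[
\Psi=E\,(A-B-ES),
\]
which is analytic on $\re p>0$. For large $\re p$ we have $|1+F_\circ|\ge1$, and
\[
A-B-ES=\frac{2(F_\circ A-B)}{1+F_\circ}-E\big(S-\mathcal S(F_\circ)\big)
=O(|p|^{\alpha-1/2}e^{-\re p/2}).
\]
In the remaining vertical strip we use \eqref{eq:AB} and $|S|\le1$. Together
these estimates give $|\Psi|\le C(1+|p|)^{2\alpha-1}$ on $\re p>0$.

At every point $i\omega$ of the imaginary axis,
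\[
\liminf_{p\to i\omega}\re\Psi(p)\ \ge\ |E(i\omega)|^2-|E(i\omega)|^2=0 .
\]
Since $2\alpha-1<1$, the Phragm\'en--Lindel\"of theorem applies to $e^{-\Psi}$
and gives $\re\Psi\ge0$ on the whole half-plane. For $p>0$, \eqref{eq:energy}
shows that $AB>0$. As $A(0)=1$, both $A$ and $B$ are positive there. Hence
$S\le(A-B)/(A+B)=\mathcal S(F_\infty)$ for $p>0$.

\end{document}
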